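# Discrete rays and the convergence of RAS–PML with a fixed number of points per wavelength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted additive Schwarz method with perfectly matched layer transmission conditions (RAS–PML) has a high-frequency convergence theory at the PDE level. It is used, however, on meshes with a fixed number of points per wavelength, where pollution rules out a comparison with the PDE. We analyse the discrete iteration directly, for smooth wave speeds and $Q_p$ elements of fixed degree on uniform meshes. The Cartesian covering, the PML profile and the partition of unity are independent of the wavenumber $k$. The last two are smooth, and the profile is linear near the outer boundary. We assume $kh<\omega_p$, where $\omega_1=\infty$ and $\omega_p$ decreases to $\pi$ as $p\to\infty$.

If the rays of the discrete dispersion relation escape, a fixed number of iterations reduces the error by a factor $\mathcal O(k^{-M})$ for every $M$. If some of these rays are trapped, and the subdomains are smaller than every trapped ray, no fixed number of iterations is a uniform contraction. For constant wave speed, $Q_1$ elements and $N_1\times\dots\times N_d$ subdomains, $N_1+\dots+N_d-d+1$ iterations suffice, uniformly for $kh\le\tau_0<\sqrt{12}$. For every nontrapping medium containing a region slower than the background, discrete trapping begins at a resolution that tends to two elements per shortest wavelength as $p\to\infty$.

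## 1. Introduction

Schwarz methods with perfectly matched layers (PMLs) on the subdomain boundaries carry the error out of the domain along rays. Galkowski, Gong, Graham, Lafontaine and Spence [6] made this precise for RAS–PML. On a fixed decomposition of a nontrapping medium, a fixed number of iterations reduces the error by more than any power of $k$. Their theorem concerns the iteration before discretization.

Xie, Yu, Gong, Graham and Zhang [18], continuing [17], run RAS–PML with $Q_1$ elements and mesh size $h$ satisfying $kh=1/2$ or $kh=1$. On such meshes the accumulated phase error grows linearly with $k$, so the result of [6] cannot be transferred by perturbation. The analysis in [18] accordingly takes discrete contraction and discrete inf–sup bounds as hypotheses. Yet the iteration counts in [18, Section 4.5] hardly change between $kh=1$ and $h\sim k^{-3/2}$.

We therefore ask: *how coarse may the mesh be before RAS–PML stops converging, and what stops it?* On uniform meshes and fixed decompositions, we find that pollution is not the obstruction. What matters is whether the rays of the discrete equation escape.

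### 1.1. Related Work

For impedance transmission conditions, Gong, Graham and Spence [9] transfer continuous convergence results to the discrete iteration when $h$ is sufficiently small. For two-level methods with piecewise-polynomial coarse spaces, the theory in [8] requires the pollution of the coarse problem to be controlled.

Preasymptotic finite element theory for nontrapping problems requires $k(kh)^{2p}$ to be small; see [7] and, for Cartesian PMLs, the recent paper of Galkowski [5]. Ihlenburg and Babuška [10] proved stability for fixed $kh$ on uniform meshes in one dimension with constant coefficients. These results do not give the inf–sup bounds needed here, so we prove them along the way.

The dispersion relation of high-order elements and its stop bands are studied in [1, 15]. The idea that numerical waves follow their own rays appears in [11, 14, 16], and [11] exhibits rays trapped by a discretization. Our use of band Hamiltonians follows the semiclassical theory of electrons in crystals [12].

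From [6] we take the strategy of tracing the error backwards along rays, and the reflection across the outer boundary. The escape function and commutator arguments are lattice versions of classical ones [3], [4, Appendix E]. The construction of quasimodes from trapped rays goes back to Ralston [13], and our version is close to [2].

### 1.2. The contributions of the present paper

All results assume the setting of Section 2 and $kh<\omega_p$, with $\omega_p$ defined in (3.1).

1. **Convergence without a pollution condition.** If the discrete rays escape, a fixed power of the discrete iteration matrix is superalgebraically small (Theorem 3.3). For $c\equiv1$ the iteration count is that of [6], for every $p$ and uniformly for $kh\le\tau_0<\pi$ (Corollary 4.1).
2. **A converse.** If a discrete ray is trapped and the subdomains are smaller than all trapped rays, the iteration stagnates along a sequence of wavenumbers, although all local problems are stable (Theorem 3.4).
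3. **The threshold for high-order elements.** Let the medium be nontrapping, with minimum speed $c_{\min}$ below the background speed $1$. For large fixed $p$, the method converges when $kh\le\tau_0<\pi c_{\min}$. For every $p\ge2$, it stagnates on sufficiently fine coverings at almost every resolution in $(\omega_pc_{\min},\omega_p)$ (Corollary 4.3).

For one fixed covering, Theorem 3.3 proves the contraction and inf–sup bounds assumed in [18]. We do not treat the growing hierarchies, shrinking layers or nonsmooth profiles used there.

### 1.3. Paper Organization

Section 2 defines the discrete method. Section 3 introduces the discrete rays, states the two theorems and proves them. Section 4 turns them into explicit mesh conditions, and Section 5 concludes.

## 2. Problem formulation and the RAS–PML method

### 2.1. The Helmholtz problem

Let $\Omega=(0,1)^d$ and $\Omega_{\rm int}=(\kappa_{\rm g},1-\kappa_{\rm g})^d$. The wave speed $c\in C^\infty(\mathbb R^d)$ is positive, and $\operatorname{supp}(1-c)\subset\Omega_{\rm int}$. The profile $g\in C^\infty(\mathbb R)$ vanishes on $(-\infty,0]$ and has $g'>0$ on $(0,\infty)$. As in [6], we assume $g''=0$ near $\kappa_{\rm g}$. Set
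$$\sigma_i(x_i)=g'(\kappa_{\rm g}-x_i)+g'(x_i-1+\kappa_{\rm g}),\qquad \gamma_i=1+\mathrm i\sigma_i .$$
The PML form on $H_0^1(\Omega)$ is
$$a(u,v)=\int_\Omega\Big(k^{-2}\sum_{i=1}^d\big(\gamma_i^{-2}\partial_iu\,\partial_i\bar v-\gamma_i'\gamma_i^{-3}\,\partial_iu\,\bar v\big)-c^{-2}u\bar v\Big)\,dx. \tag{2.1}$$

An unmarked norm is the $H^1_k$ norm, $\|v\|^2=\|v\|_{L^2}^2+\|k^{-1}\nabla v\|_{L^2}^2$, or the induced dual or operator norm. Constants implied by $\lesssim$ are independent of $k$ and $h$. They may depend on $p$ and on the other fixed data.

### 2.2. The RAS–PML method

**Cartesian covering.** Cut $\Omega$ by coordinate hyperplanes into $N_1\times\dots\times N_d$ boxes. Moving the artificial faces of the $j$th box outwards by $\delta>0$ gives $\Omega_{j,\rm int}$. Moving them by a further $\kappa>0$ gives $\Omega_j$. We assume that artificial faces normal to the $i$th axis remain in $\kappa_{\rm g}<x_i<1-\kappa_{\rm g}$. Let $\Gamma_j$ be the union of the closed artificial faces of $\Omega_{j,\rm int}$.

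The local form $a_j$ is (2.1) on $\Omega_j$ with $\sigma_i$ replaced by $\sigma_{i,j}$. This function equals $\sigma_i$ on the $i$th side of $\Omega_{j,\rm int}$, and equals $g'(s)$ at distance $s$ beyond an artificial end of that side.

The partition of unity consists of real functions $\chi_j\in C^\infty(\overline\Omega)$ with
$$\sum_j\chi_j=1,\qquad \operatorname{supp}\chi_j\subset\overline{\Omega_{j,\rm int}}\setminus\Gamma_j .$$
As in [6], $\partial_i\chi_j=0$ near $x_i\in\{0,1\}$. All of these data are independent of $k$ and $h$.

**RAS–PML iteration.** Fix $p\ge1$. We use uniform meshes of cubes of side $h$ that resolve $\Omega$ and every $\Omega_j$, and we assume such meshes exist. Let $V_h\subset H_0^1(\Omega)$ be the continuous $Q_p$ space. Let $V_{h,j}$ be its subspace of functions supported in $\overline{\Omega_j}$, and let $\Pi_h$ denote interpolation at equispaced nodes.

The forms induce operators $A_h:V_h\to V_h'$ and $A_{h,j}:V_{h,j}\to V_{h,j}'$. With $\mathcal R_{h,j}:V_h'\to V_{h,j}'$ the restriction, the preconditioner and the error propagation operator are
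$$B_hr=\sum_j\Pi_h\big(\chi_jA_{h,j}^{-1}\mathcal R_{h,j}r\big),\qquad T_h=I-B_hA_h .$$

## 3. Discrete rays and the analysis of the iteration

### 3.1. Bands and rays

Let $\mathbb P_p$ denote the polynomials of degree at most $p$ on $[0,1]$, and set $\mathcal P_\theta=\{v\in\mathbb P_p: v(1)=e^{\mathrm i\theta}v(0)\}$. Let $\lambda_1(\theta)\le\dots\le\lambda_p(\theta)$ be the eigenvalues of $(v',w')_{L^2}=\lambda(v,w)_{L^2}$ on $\mathcal P_\theta$. Define
$$\omega_1=\infty,\qquad \omega_p=\min_\theta\lambda_2(\theta)^{1/2}\quad(p\ge2). \tag{3.1}$$
For example, $\omega_2=\sqrt{12}$ and $\omega_3=\sqrt{10}$.

**Lemma 3.1 (Bands).**

(a) *Each $\lambda_m(\theta)$ is simple. It is smooth, even and $2\pi$-periodic, and has an $L^2$-normalized eigenfunction $\phi_m(\cdot\,;\theta)$ that is smooth and $2\pi$-periodic in $\theta$.*

(b) *For $|\theta|\le\pi$, we have $\lambda_2(\theta)\ge(2\pi-|\theta|)^2$ and*
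$$\theta^2\le\lambda_1(\theta)\le\frac{6(1-\cos\theta)}{2+\cos\theta},$$
*with equality on the right if $p=1$.*

(c) *$\lambda_m'(\theta)=0$ if and only if $\theta\in\pi\mathbb Z$.*

(d) *$\pi\le\lambda_1(\pi)^{1/2}<\omega_p$, and $\omega_p$ decreases to $\pi$ as $p\to\infty$.*

(e) *The ratios $\lambda_1(\theta)/\theta^2$ and $\lambda_1'(\theta)/(2\theta)$ tend to $1$ as $\theta\to0$, uniformly in $p$. They also tend to $1$ as $p\to\infty$, uniformly for $0<|\theta|\le\theta_0<\pi$.*

For a *resolution* $\tau>0$ and a *band* $\nu\in\{1,\dots,p\}^d$, set
$$H_\nu(x,\xi)=\tau^{-2}\sum_{i=1}^d\lambda_{\nu_i}(\tau\xi_i)-c(x)^{-2}.$$
For $\tau=0$ we keep only the band $\mathbf 1=(1,\dots,1)$, with $H_{\mathbf 1}=|\xi|^2-c^{-2}$. By Lemma 3.1, $H_{\mathbf 1}$ is smooth in $(\tau,x,\xi)$ up to $\tau=0$.

A *$\tau$-ray* is a solution of $\dot x=\partial_\xi H_\nu$, $\dot\xi=-\partial_xH_\nu$ on $\{H_\nu=0\}$, defined for $t\in\mathbb R$. It is *trapped* if $x(t)$ is bounded. We call $\tau$ *trapping* if some $\tau$-ray is trapped, and *nontrapping* otherwise. Thus the medium is nontrapping in the usual sense exactly when $\tau=0$ is nontrapping. Let $\ell(\tau)\in[0,\infty]$ be the infimum of $\operatorname{diam}x(\mathbb R)$ over all $\tau$-rays.

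A *chain of length $n$* is a $\tau$-ray with times $t_0<\dots<t_n$ and indices $j_1,\dots,j_n$ such that, for $1\le l\le n$,
$$x(t_{l-1})\in\Gamma_{j_l},\qquad x([t_{l-1},t_l])\subset\overline{\Omega_{j_l,\rm int}},\qquad x(t_l)\in\operatorname{supp}\chi_{j_l}.$$
Let $\mathcal N(\tau)$ be the smallest $n\ge1$ for which there is no chain of length $n$.

**Lemma 3.2 (Rays).** *Let $0\le\tau<\omega_p$.*

(a) *Rays in bands $\nu\ne\mathbf 1$ exist if and only if $\tau\ge\omega_pc_{\min}$. They stay in $\operatorname{supp}(1-c)$ and are therefore trapped.*

(b) *A trapped ray with nonconstant $x(t)$ stays in the convex hull of $\operatorname{supp}(1-c)$.*

(c) *The nontrapping resolutions form an open subset of $[0,\omega_p)$, on which $\mathcal N$ is finite and upper semicontinuous.*

(d) *$\ell(\tau)>0$ for all $\tau$ outside a closed set of measure zero.*

### 3.2. Main results

#### 3.2.1. Convergence at nontrapping resolutions

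**Theorem 3.3 (Superalgebraic convergence).** *In the setting of Section 2, let $I\subset[0,\omega_p)$ be a compact set of nontrapping resolutions, and let $\mathcal N=\max_{\tau\in I}\mathcal N(\tau)$. There is $k_0$ such that, whenever $k\ge k_0$ and $kh\in I$, the global and local problems are uniquely solvable and*
$$\|A_h^{-1}\|+\max_j\|A_{h,j}^{-1}\|\lesssim k,\qquad \|T_h^{\mathcal N}\|\le C_Mk^{-M}\quad\text{for every }M>0. \tag{3.2}$$
*The constants $C_M$ are independent of $k$ and $h$.*

When $I=[0,\tau_0]$, the same estimate covers fixed $kh$ and arbitrarily fine meshes.

#### 3.2.2. Stagnation at trapping resolutions

**Theorem 3.4 (Stagnation).** *In the setting of Section 2, let $\tau\in(0,\omega_p)$ be trapping, and suppose that*
$$\operatorname{diam}(\Omega_{j,\rm int}\cap\Omega_{\rm int})<\ell(\tau)\quad\text{for all }j. \tag{3.3}$$
*Then for each sufficiently small $h$ there are $k=k(h)$ and $e_h\in V_h$ with $\|e_h\|=1$ such that, as $h\to0$,*
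$$kh\to\tau,\qquad \max_j\|A_{h,j}^{-1}\|\lesssim k,\qquad \|T_h^ne_h-e_h\|\to0\quad\text{for every fixed }n .$$

A condition such as (3.3) is needed, since $T_h=0$ when there is only one subdomain. By Lemma 3.2(d), for almost every $\tau$ it holds on all sufficiently fine coverings.

Under (3.3), the two theorems and Lemma 3.2(c) give an equivalence for $0<\tau<\omega_p$. *Some fixed power of $T_h$ is a contraction, uniformly for large $k$ and $kh$ near $\tau$, if and only if $\tau$ is nontrapping.*

### 3.3. Proofs of the band and ray lemmas

*Proof of Lemma 3.1.* (a) The eigenvalue $0$ belongs only to constants, so let $\lambda>0$. The operator $\partial^2+\lambda$ is a degree-preserving bijection on polynomials. Let $L_m$ be the Legendre polynomials on $[0,1]$, with $L_m(1)=1$, and put
$$F_m=(\partial^2+\lambda)^{-1}L_m,\qquad \mathcal F=\operatorname{span}\{F_p,F_{p+1}\}.$$

If $v$ is an eigenfunction, then $v''+\lambda v$ is orthogonal to all elements of $\mathbb P_p$ that vanish at $0$ and $1$. It therefore lies in $\operatorname{span}\{L_p',L_{p+1}'\}$, so $v=F'$ for a unique $F\in\mathcal F$. For any $F\in\mathcal F$ we have $F''+\lambda F\perp\mathbb P_{p-1}$, and hence
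$$(F'',w')_{L^2}-\lambda(F',w)_{L^2}=-\lambda[F\bar w]_0^1,\qquad w\in\mathbb P_p .$$
Thus $F'$ lies in the eigenspace if and only if
$$(F,F')(1)=e^{\mathrm i\theta}(F,F')(0). \tag{3.4}$$

If $\lambda$ were multiple, both $F_p$ and $F_{p+1}$ would satisfy (3.4). The recurrence $L_{m+1}'-L_{m-1}'=(4m+2)L_m$ gives
$$F_{m+1}'-F_{m-1}'=(4m+2)F_m,\qquad \lambda(F_{m+1}-F_{m-1})=L_{m+1}-L_{m-1}-(4m+2)F_m' .$$
Since $L_{m+1}-L_{m-1}$ vanishes at both endpoints, (3.4) passes from $F_{m+1}$ and $F_m$ to $F_{m-1}$. But $F_0=1/\lambda$ forces $e^{\mathrm i\theta}=1$, whereas $F_1=(2y-1)/\lambda$ forces $e^{\mathrm i\theta}=-1$.

So the eigenvalues are simple, and hence smooth. Complex conjugation shows that they are even. Periodic eigenfunctions exist because complex line bundles over a circle are trivial.

(b) Apply the min–max principle. The eigenvalues on the quasi-periodic $H^1$ space are $(\theta+2\pi m)^2$, $m\in\mathbb Z$, and the upper bound is the Rayleigh quotient of a linear function.

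(c) Suppose that a real $F\in\mathcal F$ has $F(0)=F'(0)=0$, and put $E=F'^2+\lambda F^2$. Since $F'/y\in\mathbb P_{p-1}$,
$$0=2\int_0^1(F''+\lambda F)\frac{F'}y\,dy=E(1)+\int_0^1\frac E{y^2}\,dy ,$$
so $F=0$. Hence the map $(F,F')(0)\mapsto(F,F')(1)$ is given by a real $2\times2$ matrix $\mathcal M(\lambda)$, smooth in $\lambda>0$. For $\theta\notin\pi\mathbb Z$, (3.4) gives $\operatorname{tr}\mathcal M(\lambda_m(\theta))=2\cos\theta$. Differentiating shows that $\lambda_m'(\theta)\neq0$. On $\pi\mathbb Z$ the derivative vanishes by symmetry.

(d) By (c), $\lambda_2$ attains its minimum at $0$ or $\pi$. We have $\lambda_2(\pi)>\lambda_1(\pi)\ge\pi^2$ and $\lambda_2(0)\ge4\pi^2>12\ge\lambda_1(\pi)$. The eigenvalues decrease with $p$, and $\lambda_2(\pi)\to\pi^2$ by density of polynomials.

(e) Let $r=\lambda_1-\theta^2$, which is nonnegative on $[-\pi,\pi]$. By (b), $r\le C\theta^4$ uniformly in $p$. Next take the trial function $v\in\mathcal P_\theta$ with $v(0)=1$ and $v'$ equal to the $L^2$ projection of $\mathrm i\theta e^{\mathrm i\theta y}$ onto $\mathbb P_{p-1}$. It satisfies $\|v'\|_{L^2}\le|\theta|$, and $\|v\|_{L^2}\to1$ uniformly as $p\to\infty$. Hence $r/\theta^2\to0$ in both limits.

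The Rayleigh quotient of $\phi_1+(e^{\mathrm is}-1)\phi_1(1)y\in\mathcal P_{\theta+s}$ touches $\lambda_1(\theta+s)$ from above at $s=0$. Since $\|\phi_1'\|_{L^2}^2\le12$, this gives $r''\le C$ uniformly in $p$. Therefore
$$0\le r(\theta\pm s)\le r(\theta)\pm sr'(\theta)+Cs^2\qquad\text{if }|\theta|+s\le\pi .$$
Letting $s$ decrease to $r(\theta)^{1/2}$ gives $|r'|\le Cr^{1/2}=o(|\theta|)$ in both limits. ∎

*Proof of Lemma 3.2.* (a) For $\nu\neq\mathbf 1$, the equation $H_\nu=0$ implies $c(x)\le\tau/\omega_p<1$. Conversely, if $c_{\min}\le\tau/\omega_p$, then $c(x)=\tau/\omega_p$ at some point $x$, and $H_{(2,1,\dots,1)}(x,\cdot)$ has a zero.

(b) Outside the convex hull, rays move with constant velocity. If that velocity is nonzero, the ray escapes in at least one time direction.

(c) Let $\tau$ be nontrapping and $\tau_l\to\tau$. By (a), only the band $\mathbf 1$ occurs for large $l$. By Lemma 3.1(b), $|\xi_i|\le1/c_{\min}$ on rays, modulo the period. If $\tau_l$-rays stayed in $\overline\Omega$ for arbitrarily long time intervals, a limit of them would be a trapped $\tau$-ray. These times are therefore bounded for large $l$.

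A ray with constant position outside $\overline\Omega$ can be translated to $\partial\Omega$. Together with (b), this shows that $\tau_l$ is nontrapping. Each leg of a chain takes a time bounded below, because $\operatorname{dist}(\Gamma_j,\operatorname{supp}\chi_j)>0$. So chains have bounded length, and a limit of chains of length $n$ is a chain of length $n$.

(d) If $\tau>0$ and $\ell(\tau)=0$, compactness gives a ray with constant $x$. By Lemma 3.1(c), $\tau\xi\in\pi\mathbb Z^d$ on it. Hence $\xi$ is constant, $\nabla c(x)=0$, and $\tau/c(x)$ belongs to a fixed finite set. The critical values of $c$ form a compact null set by Sard's theorem. ∎

### 3.4. Proof of convergence

The proof has three stages. Section 3.4.1 writes the finite element matrices as pseudodifferential operators on a lattice. Section 3.4.2 proves the inf–sup bounds. Section 3.4.3 traces the iteration error along discrete rays.

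By compactness of $I$, it suffices to prove (3.2) along an arbitrary sequence with $k\to\infty$ and $kh\to\tau\in I$. We fix such a sequence, and all estimates are meant for large $k$. Lemmas 3.5–3.7 apply to any limit $\tau\ge0$.

#### 3.4.1. The symbol of the finite element matrix

**Extension to a torus.** Extend each $\sigma_{i,j}$ smoothly to $[0,1]$, so that it is positive outside the $i$th side of $\Omega_j$ and constant near $0$ and $1$. Then extend $c$, $\chi_j$, $\sigma_i$ and $\sigma_{i,j}$ evenly in each variable to smooth functions on $\mathbb T=\mathbb R^d/2\mathbb Z^d$. This defines $a$ and $a_j$ on the periodic $Q_p$ space $V(\mathbb T)$. Through Lemma 3.7, $a$ denotes any one of these forms, and $\sigma_i$ denotes its profiles.

We have $\operatorname{Im}\gamma_i^{-2}=-2\sigma_i/|\gamma_i|^4$. Also $|\sigma_i'|^2\lesssim\sigma_i$, since $\sigma_i$ is smooth and nonnegative. Young's inequality then gives, for some $c_0>0$,
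$$\operatorname{Im}a(u,u)\le-c_0\mathcal D(u)^2+Ck^{-2}\|u\|^2,\qquad \mathcal D(u)^2:=\sum_i\|\sigma_i^{1/2}k^{-1}\partial_iu\|_{L^2}^2 . \tag{3.5}$$
The values of the $\gamma_i^{-2}$ lie in a fixed sector of angle less than $\pi$, so
$$\|u\|^2\lesssim|a(u,u)|+\|u\|_{L^2}^2 . \tag{3.6}$$

**Lattice calculus.** If $\tau>0$, set $\hbar=h/\tau$ and $Z=\mathbb T\times\mathbb R^d/(2\pi/\tau)\mathbb Z^d$. If $\tau=0$, set $\hbar=1/k$ and $Z=\mathbb T\times\mathbb R^d$. In both cases $k\hbar\to1$. Put $\varrho=h/\hbar$.

Let $\mathcal S$ consist of families of matrix-valued functions $b(x,\xi)$ that are $2$-periodic in $x$, $2\pi/\varrho$-periodic in $\xi$, and uniformly bounded with all derivatives. When $\tau=0$, we regard elements of $C_c^\infty(Z)$ as symbols by periodization. On the lattice $\mathbb L=h\mathbb Z^d/2\mathbb Z^d$, with weight $h^d$, define
$$\operatorname{Op}(b)w(x)=\sum_{m\in\mathbb Z^d}b_m(x)w(x+hm),\qquad\text{where } b(x,\xi)=\sum_mb_m(x)e^{\mathrm i\varrho m\cdot\xi}.$$

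On $\mathbb R^d$ this formula is the standard quantization $b(x,\hbar D)$. We use the following facts [19, Chapter 4]:

- $\operatorname{Op}(b)$ is uniformly bounded.
- $\operatorname{Op}(b)\operatorname{Op}(b')$ has a symbol in $\mathcal S$ with expansion $\sum_\alpha(-\mathrm i\hbar)^{|\alpha|}\partial_\xi^\alpha b\,\partial_x^\alpha b'/\alpha!$.
- $\operatorname{Op}(b)^*$ has a symbol in $\mathcal S$ with expansion $\sum_\alpha(-\mathrm i\hbar)^{|\alpha|}\partial_\xi^\alpha\partial_x^\alpha b^*/\alpha!$.

These facts carry over to $\mathbb L$. The product and adjoint formulas are identities between the coefficients $b_m$. For boundedness, apply the bound on $L^2(\mathbb R^d)$ to $\sum_{x\in h\mathbb Z^d,|x|\le R}w(x)1_{x+[0,\epsilon]^d}$, and let $\epsilon\to0$ and then $R\to\infty$.

The usual parametrix construction follows. So does Gårding's inequality for positive definite symbols, by taking a square root. We write $\{b,b'\}=\partial_\xi b\cdot\partial_xb'-\partial_xb\cdot\partial_\xi b'$. A quantity is *negligible* if it is $\mathcal O(k^{-M})$ for every $M$.

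**Lemma 3.5 (Band coordinates).** *There is a unitary identification of $V(\mathbb T)$ with $\ell^2(\mathbb L;\mathbb C^{p^d})$, independent of the form, with the following properties.*

(a) *The operator defined by $\langle Au,v\rangle=a(u,v)$ is $\operatorname{Op}(\mathsf a_0+\hbar\mathsf a_1+\hbar^2\mathsf a_2)$, with $\mathsf a_0,\mathsf a_1,\mathsf a_2\in\mathcal S$. Here $\mathsf a_0=\operatorname{diag}(\alpha_\nu)$, where*
$$\alpha_\nu=\frac{\sum_i\gamma_i^{-2}\Lambda_{\nu_i}(\xi_i)-c^{-2}}{1+\sum_i\Lambda_{\nu_i}(\xi_i)},\qquad \Lambda_m(s)=(kh)^{-2}\lambda_m(\varrho s).$$
*Moreover, $(\mathsf a_1)_{\nu\nu'}=0$ if $\nu$ and $\nu'$ differ in two or more places.*

(b) *For $\chi\in C^\infty(\mathbb T)$, the operator $M_\chi u=\Pi_h(\chi u)$ equals $\operatorname{Op}(\chi I+\hbar r)$ with $r\in\mathcal S$.*

(c) *Let $\zeta\in C^\infty(\mathbb T)$ act by multiplication on $\mathbb L$. If $\chi$ is constant near $\operatorname{supp}\zeta$, then $\zeta(M_\chi-\chi)$ and $(M_\chi-\chi)\zeta$ are negligible. If two forms have the same coefficients near $\operatorname{supp}\zeta$, then $\zeta(A-A')$ is negligible for their operators $A$ and $A'$.*

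*Proof.* For $x\in\mathbb L$, let $\mathcal Cu(x)$ be the function $y\mapsto(u,k^{-1}\nabla u)(x+hy)$ on the unit cube. It lies in the finite-dimensional space $\mathcal Y=(Q_p)^{d+1}$, which we give the $L^2$ inner product. Then $\mathcal C$ is an isometry into $\ell^2(\mathbb L;\mathcal Y)$. Define
$$\phi_\nu(y)=\prod_i\phi_{\nu_i}(y_i;\varrho\xi_i),\qquad v_\nu(\xi)=\big(\phi_\nu,(kh)^{-1}\nabla_y\phi_\nu\big)\in\mathcal Y .$$

The $v_\nu$ are orthogonal, and $|v_\nu|^2=1+\sum_i\Lambda_{\nu_i}(\xi_i)\ge1$. Their $\xi$-derivatives of positive order are bounded, since $\varrho/(kh)\to1$. Hence the matrix $J(\xi)$ with columns $v_\nu/|v_\nu|$ belongs to $\mathcal S$.

The discrete Fourier transform splits $V(\mathbb T)$ into joint eigenspaces of the mesh translations. On a cell, each eigenspace is spanned by the corresponding $\phi_\nu$. So the isometries $\mathcal C$ and $\operatorname{Op}(J)$ have the same range, and $\operatorname{Op}(J^*)\mathcal C$ is the required unitary map.

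In these coordinates $A=\operatorname{Op}(J^*)\,C(x)\operatorname{Op}(J)$, where $C(x)$ is the compression to $\mathcal Y$ of multiplication by $(C_0+k^{-1}C_1)(x+hy)$. Here $C_0=\operatorname{diag}(-c^{-2},\gamma_1^{-2},\dots,\gamma_d^{-2})$, and the only nonzero entries of $C_1$ are $(C_1)_{0i}=-\gamma_i'\gamma_i^{-3}$. Taylor's formula and the product expansion give $\mathsf a_0=J^*C_0J=\operatorname{diag}(\alpha_\nu)$ and
$$\mathsf a_1=\sum_i\big(-\mathrm i\,\partial_{\xi_i}J^*+\varrho J^*y_i\big)(\partial_iC_0)J+(k\hbar)^{-1}J^*C_1J .$$

Each term of an entry of $\mathsf a_1$ is a product of one-dimensional integrals and has one distinguished direction $i$. The factor in any direction $l\ne i$ is $(\phi_{\nu_l'},\phi_{\nu_l})_{L^2}$ or $(\phi'_{\nu_l'},\phi'_{\nu_l})_{L^2}$. It vanishes unless $\nu_l=\nu_l'$. This proves (a).

On the cell at $x$, put $r_x(y)=\chi(x+hy)-\chi(x)$, and let $\Pi$ denote interpolation on the unit cube. Then
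$$\mathcal CM_\chi u(x)=\chi(x)\,\mathcal Cu(x)+\big(\Pi(r_xu),(kh)^{-1}\nabla_y\Pi(r_xu)\big).$$
All $x$-derivatives of $r_x$ are $\mathcal O(h)$. Thus $M_\chi=\operatorname{Op}(J^*)(\chi+\hbar R(x))\operatorname{Op}(J)$, where $R\in\mathcal S$ vanishes if $\chi$ is constant on the cell. Parts (b) and (c) follow from the product expansion and $J^*J=I$. ∎

**Characteristic sets.** If $\tau>0$, each $\alpha_\nu$ converges smoothly on $Z$. If $\tau=0$, then $\alpha_{\mathbf 1}$ converges smoothly on compact sets. In that case, the sector property and Lemma 3.1(b) bound the other $|\alpha_\nu|$ from below, and also $|\alpha_{\mathbf 1}|$ for large $\xi$ in $[-\pi/\varrho,\pi/\varrho]^d$.

Let $\Sigma_\nu\subset Z$ be the compact zero set of the limit of $\alpha_\nu$, taken to be empty if $\tau=0$ and $\nu\ne\mathbf 1$. Then
$$|\alpha_\nu|\gtrsim1\quad\text{outside any fixed neighbourhood of }\Sigma_\nu . \tag{3.7}$$

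Taking imaginary parts shows that, on $\Sigma_\nu$, for each $i$ either $\sigma_i=0$ or the limit of $\Lambda_{\nu_i}$ vanishes. Both functions are nonnegative, so the limit of $(\gamma_i^{-2}-1)\Lambda_{\nu_i}$ vanishes to second order there. Writing $X_\nu=\{H_\nu,\cdot\}$, we obtain
$$H_\nu=0\quad\text{and}\quad\lim\{\operatorname{Re}\alpha_\nu,\cdot\}=(1+c^{-2})^{-1}X_\nu\qquad\text{on }\Sigma_\nu . \tag{3.8}$$

On $\Sigma_\nu$ we also have $X_\nu x_i=0$ wherever $\sigma_i>0$. This gives the following confinement property.

> **(C)** Along an integral curve of $X_\nu$ contained in $\Sigma_\nu$, each $x_i$ is either constant or stays in one component of $\{\sigma_i=0\}$. After a reflection, the curve is part of a $\tau$-ray in $\overline\Omega$.

#### 3.4.2. Discrete inf–sup conditions

**Lemma 3.6 (Stability).** *Suppose that no $\Sigma_\nu$ contains a complete integral curve of $X_\nu$. Let $O\subset\Omega$ be a fixed box resolved by the meshes, with $\sigma_i>0$ at both ends of its $i$th side for every $i$. Then the inf–sup constant of $a$ on $V(O)=V(\mathbb T)\cap H_0^1(O)$ is $\gtrsim k^{-1}$.*

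*Proof. Step 1: the torus.* Let $\Phi_t$ be the flow of $X_\nu$. Each $z\in\Sigma_\nu$ has $\Phi_tz\notin\Sigma_\nu$ for some $t>0$, since otherwise its limit set would contain a complete curve. Choose a bump function $\varphi\ge0$ supported outside $\Sigma_\nu$ with $\varphi(\Phi_tz)>0$. Then
$$X_\nu\int_0^t\varphi\circ\Phi_s\,ds=\varphi\circ\Phi_t-\varphi$$
is nonnegative on $\Sigma_\nu$ and positive at $z$. Summing finitely many such integrals and changing sign gives a real $\psi_\nu\in C_c^\infty(Z)$ with $X_\nu\psi_\nu<0$ on $\Sigma_\nu$. If $\Sigma_\nu$ is empty, take $\psi_\nu=0$.

Let $b=\operatorname{diag}(e^{\psi_\nu})$ and $G=\operatorname{Op}(b)$. Since $\mathsf a_0$ and $b$ are diagonal,
$$\operatorname{Im}\langle[A,G]u,Gu\rangle=\hbar\operatorname{Re}\langle\operatorname{Op}(F)u,u\rangle+\mathcal O(\hbar^2)\|u\|^2,$$
where $F$ is the Hermitian matrix
$$F=-b\{\operatorname{Re}\mathsf a_0,b\}+\operatorname{Im}\big(b[\mathsf a_1,b]\big).$$

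Fix $z$ and restrict $F$ to the indices $\nu$ with $z\in\Sigma_\nu$. Two such indices cannot differ in exactly one place, because the $\lambda_m$ are simple. By Lemma 3.5(a), the second term of $F$ therefore vanishes on this block. The first term has a positive definite limit there, by (3.8).

It follows that, for some constant $C$,
$$F+C\,\mathsf a_0^*\mathsf a_0\ge C^{-1}. \tag{3.9}$$
Indeed, otherwise there would be a subsequence of points and unit vectors $w$ with $\mathsf a_0w\to0$ and $\limsup w^*Fw\le0$. By (3.7), we could arrange that the points converge to some $z$ and the vectors converge to a unit vector in the above block. This contradicts positivity on the block.

By (3.5),
$$\operatorname{Im}\langle[A,G]u,Gu\rangle=\operatorname{Im}\langle AGu,Gu\rangle-\operatorname{Im}\langle GAu,Gu\rangle\le C\hbar^2\|u\|^2+C\|Au\|\|u\| .$$
Gårding's inequality applied to (3.9) now yields
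$$\|u\|^2\lesssim k\|Au\|\|u\|+\|Au\|^2+\hbar\|u\|^2 .$$
Hence $\|A^{-1}\|\lesssim k$ on $V(\mathbb T)$.

*Step 2: Dirichlet truncation.* Suppose that the lemma fails. Then, along a subsequence, there are $u\in V(O)$ with $\|u\|=1$ and $|a(u,v)|\le o(k^{-1})\|v\|$ for all $v\in V(O)$. Define $z\in V(\mathbb T)$ by $a(w,z)=(w,u)_{L^2}$ for all $w\in V(\mathbb T)$. Step 1 and (3.5) give
$$\mathcal D(u)=o(k^{-1/2}),\qquad \|z\|\lesssim k,\qquad \mathcal D(z)\lesssim k^{1/2}. \tag{3.10}$$

Fix $R\ge1$, and let $\epsilon$ be the multiple of $h$ nearest to $Rk^{-1/2}$. Let $\vartheta=\prod_i\vartheta_i(x_i)$, where $\vartheta_i$ vanishes outside the $i$th side of $O$ and rises linearly to $1$ over a distance $\epsilon$ from each end. On the layer $O_i=O\cap\{\vartheta_i<1\}$ we have $\sigma_i\gtrsim1$. We claim that
$$\|(I-\Pi_h)(\vartheta w)\|\lesssim(k\epsilon)^{-1}\mathcal D(w),\qquad w\in V(\mathbb T). \tag{3.11}$$

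To see this, write $I-\Pi_h=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$, where $\Pi_i$ interpolates in $x_i$. On a cell, let a superscript $\rm av$ denote the average in $x_i$. Then
$$(I-\Pi_i)(\vartheta_iw)=(I-\Pi_i)\big((\vartheta_i-\vartheta_i^{\rm av})(w-w^{\rm av})\big).$$
This vanishes unless $\vartheta_i$ is nonconstant on the cell. Its $L^2$ norm on the cell is $\lesssim h^2\epsilon^{-1}\|\partial_iw\|_{L^2}$. All functions involved are polynomials of bounded degree on each cell, so the inverse inequality and $kh\lesssim1$ give (3.11).

The product rule gives
$$|a(\vartheta u,z)-a(u,\vartheta z)|\lesssim(k\epsilon)^{-1}\big(\mathcal D(z)+\mathcal D(u)\|z\|+k^{-1}\|z\|\big).$$
Combining this with (3.10) and (3.11), and using $\Pi_h(\vartheta z)\in V(O)$, we find
$$(\Pi_h(\vartheta u),u)_{L^2}=a(\Pi_h(\vartheta u),z)=a(u,\Pi_h(\vartheta z))+\mathcal O(R^{-1})=o(1)+\mathcal O(R^{-1}).$$

Poincaré's inequality gives $\|u\|_{L^2(O_i)}\lesssim k\epsilon\,\mathcal D(u)=o(1)$. The left side above is therefore $\|u\|_{L^2}^2+o(1)$. Since $R$ is arbitrary, $\|u\|_{L^2}\to0$. Then (3.6) contradicts $\|u\|=1$. ∎

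#### 3.4.3. Propagation of the error and proof of convergence

Let $u$ be a family in $V(\mathbb T)$ whose norm is bounded by a power of $k$. Define the closed set $\operatorname{WF}(u)\subset Z$ as follows: $z\notin\operatorname{WF}(u)$ if $\operatorname{Op}(b)u$ is negligible for some scalar $b\in C_c^\infty(Z)$ with $b(z)\ne0$. Operators with symbols in $\mathcal S$ do not enlarge this set. By (3.7) and the parametrix construction,
$$\operatorname{WF}(u)\subset\operatorname{WF}(Au)\cup\bigcup_\nu\Sigma_\nu . \tag{3.12}$$

**Lemma 3.7 (Backward propagation).** *Suppose that $\Sigma_\nu=\emptyset$ for $\nu\ne\mathbf 1$ and that $X_{\mathbf 1}\neq0$ on $\Sigma_{\mathbf 1}$. Let $\Phi_t$ be the flow of $X_{\mathbf 1}$. If $z\in\operatorname{WF}(u)\setminus\operatorname{WF}(Au)$, then $\Phi_{-t}z\in\operatorname{WF}(u)$ for all small $t>0$.*

*Proof.* Choose coordinates $(s,y)$ centred at $z$, with $X_{\mathbf 1}=\partial_s$, on a box disjoint from $\operatorname{WF}(Au)$. Suppose that $(-t,0)\notin\operatorname{WF}(u)$. For small $\eta$, the face $s=-t$ of $K=\{|s|\le t,\ |y|\le\eta\}$ then misses $\operatorname{WF}(u)$. The function
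$$\psi=t/2-s-2t|y|^2/\eta^2$$
is negative on the rest of $\partial K$. Let $U=K^\circ\cap\{\psi>0\}$, which contains $z$.

Assume that $\operatorname{Op}(r)u=\mathcal O(\hbar^m)$ for all $r\in\mathcal S$ supported in compact subsets of $U$. This holds for some $m$. We show that it then holds for $m+1/2$. By induction $z\notin\operatorname{WF}(u)$, which is the desired contradiction.

Given a compact set $U'\subset U$, choose $0<\epsilon<\min_{U'}\psi$. Choose a real $\zeta\in C_c^\infty(K^\circ)$ equal to $1$ near $U'$ and near $\operatorname{WF}(u)\cap K\cap\{\psi\ge0\}$. Set
$$b=\zeta e^{-1/(\psi-\epsilon)},\qquad q=b/(\psi-\epsilon)$$
where $\psi>\epsilon$, and $b=q=0$ elsewhere. Then $b\,db-q^2d\psi$ is supported outside $\operatorname{WF}(u)$.

Put $G=\operatorname{Op}(b)$ and $F=-\{\operatorname{Re}\mathsf a_0,\psi\}$. Since $b$ is scalar, it commutes with $\mathsf a_1$. Up to negligible terms, all remainders in the calculus are supported in $\operatorname{supp}b\subset U$. Hence
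$$\hbar\operatorname{Re}\langle\operatorname{Op}(q^2F)u,u\rangle=\operatorname{Im}\langle[A,G]u,Gu\rangle+\mathcal O(\hbar^{2m+2})\le C\hbar^{2m+2}.$$
The last step uses (3.5) for $Gu$ and the fact that $GAu$ is negligible.

Since $X_{\mathbf 1}\psi=-1$, inequality (3.9) holds on $K$ for this $F$, by the same argument. Thus $q^2\big(F+C\mathsf a_0^*\mathsf a_0-(2C)^{-1}\big)=r^*r$ for some $r\in\mathcal S$ supported in $\operatorname{supp}b$. It follows that
$$(2C)^{-1}\|\operatorname{Op}(q)u\|^2\le\operatorname{Re}\langle\operatorname{Op}(q^2F)u,u\rangle+C\|\operatorname{Op}(q)Au\|^2+\mathcal O(\hbar^{2m+1})\lesssim\hbar^{2m+1}.$$
As $q>0$ on $U'$, a parametrix completes the induction step. ∎

*Proof of Theorem 3.3.* Since $\tau$ is nontrapping, (C) shows that Lemma 3.6 applies to $a$ on $\Omega$ and to each $a_j$ on $\Omega_j$. This proves the bounds on the inverses, and hence $\|T_h\|\lesssim k$. The hypotheses of Lemma 3.7 hold by Lemma 3.2(a) and because a zero of $X_{\mathbf 1}$ on $\Sigma_{\mathbf 1}$ would be a trapped ray.

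From now on, $A$ and $A_j$ denote the torus operators of $a$ and $a_j$. Extend elements of $V_h$ to $\mathbb T$ oddly in each variable. For a box $O\subset\Omega$, let $O^\sharp$ be the interior of the union of the reflections of $\overline O$.

Let $e\in V_h$ be polynomially bounded, and set $e_j=e-A_{h,j}^{-1}\mathcal R_{h,j}A_he$. Then
$$T_he=\sum_jM_{\chi_j}e_j,\qquad a_j(e_j,v)=a_j(e,v)-a(e,v) \tag{3.13}$$
for all $v\in V(\mathbb T)$ supported in $\Omega_j^\sharp$. The second identity holds because only the odd part of $v$ contributes, and that part restricts to an element of $V_{h,j}$.

Test (3.13) with $M_\chi v$ for $\chi\in C_c^\infty(\Omega_j^\sharp)$, and apply Lemma 3.5(c). This gives two facts:

1. $\zeta A_je_j$ is negligible for every $\zeta\in C_c^\infty(\Omega_{j,\rm int}^\sharp)$.
2. Over $\Omega_j^\sharp$, we have $\operatorname{WF}(A_je_j)\subset\operatorname{WF}(e)$.

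Let $z\in\operatorname{WF}(e_j)$ lie over $\operatorname{supp}\chi_j$. We take it over $\overline\Omega$, since the reflected copies are treated in the same way. By fact 1, $z\notin\operatorname{WF}(A_je_j)$. Follow $\Phi_{-t}z$ for as long as it remains in $\operatorname{WF}(e_j)\setminus\operatorname{WF}(A_je_j)$.

By (3.12) and (C), this curve is part of a ray and stays over $\overline{\Omega_{j,\rm int}}$. It must stop at a finite time, since otherwise its limit set would contain a trapped ray. Its endpoint $z_*$ lies in the closed set $\operatorname{WF}(e_j)$, so Lemma 3.7 forces $z_*\in\operatorname{WF}(A_je_j)$. By facts 1 and 2, $z_*$ lies over $\Gamma_j$ and belongs to $\operatorname{WF}(e)$. The curve is therefore one leg of a chain.

Now take $\|e^0\|=1$ and $e^n=T_h^ne^0$. Let $e_j^n$ be the local errors formed from $e^{n-1}$ as above. By (3.13) and Lemma 3.5, for $n\ge1$ each point of $\operatorname{WF}(e^n)$ belongs to some $\operatorname{WF}(e_j^n)$ and lies over $\operatorname{supp}\chi_j$. If $\operatorname{WF}(e_j^{\mathcal N})$ had a point over $\operatorname{supp}\chi_j$, repeating the previous argument $\mathcal N$ times would give a chain of length $\mathcal N$. So there is no such point.

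Let $\Sigma_{\mathbf 1}$ be the characteristic set of $A_j$, which is compact. We can choose $\zeta\in C_c^\infty(\Omega_{j,\rm int}^\sharp)$, equal to $1$ near $\operatorname{supp}\chi_j$, such that $\Sigma_{\mathbf 1}\cap\{x\in\operatorname{supp}\zeta\}$ misses $\operatorname{WF}(e_j^{\mathcal N})$. Let $b\in C_c^\infty(Z)$ equal $1$ near this compact set and be supported outside $\operatorname{WF}(e_j^{\mathcal N})$.

Then $\operatorname{Op}(\zeta b)e_j^{\mathcal N}$ is negligible. So is $\operatorname{Op}(\zeta(1-b))e_j^{\mathcal N}$, by (3.7), a parametrix and fact 1. Hence $\zeta e_j^{\mathcal N}$ is negligible. By Lemma 3.5(c), so is $e^{\mathcal N}=\sum_jM_{\chi_j}e_j^{\mathcal N}$. The unit vectors $e^0$ were arbitrary, which proves (3.2). ∎

### 3.5. Proof of stagnation

*Proof of Theorem 3.4. Step 1: reduction to a quasimode.* Consider any sequence with $k\to\infty$ and $kh\to\tau$. By (C), a complete curve in a characteristic set of $a_j$ would be a ray of diameter at most $\operatorname{diam}(\Omega_{j,\rm int}\cap\Omega_{\rm int})$. Condition (3.3) excludes this. Lemma 3.6 therefore gives $\|A_{h,j}^{-1}\|\lesssim k$, and hence $\|B_h\|\lesssim k$.

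Let $S_h=I-A_hB_h$. For $r\in V_h'$, put $w_j=A_{h,j}^{-1}\mathcal R_{h,j}r$. For small $h$, the coefficients of $a$ and $a_j$ agree on the support of $\Pi_h(\chi_jv)$. Thus
$$\langle S_hr,v\rangle=\sum_j\big[a(w_j,\Pi_h(\chi_jv))-a(\Pi_h(\chi_jw_j),v)\big].$$

Subtracting a constant from $\chi_j$ on each cell and using the inverse inequality gives $\|(I-\Pi_h)(\chi_jv)\|\lesssim k^{-1}\|v\|$. By the product rule, each bracket is then $\mathcal O(k^{-1})\|w_j\|\|v\|$. So $\|S_h\|\lesssim1$. The identity $I-T_h^n=B_h\sum_{m<n}S_h^mA_h$ now gives
$$\|T_h^ne-e\|\le C_nk\|A_he\| .$$
It remains to find $k(h)$ and unit vectors $e_h$ with $kh\to\tau$ and $\|A_he_h\|=o(k^{-1})$.

*Step 2: a wave packet that avoids the PML.* Use the band coordinates for the reference wavenumber $1/\hbar=\tau/h$. Define $P$ on $V(\mathbb T)$ by
$$(c^{-2}Pu,v)_{L^2}=\hbar^2(\nabla u,\nabla v)_{L^2}.$$
It is self-adjoint in the norm $|u|=\|c^{-1}u\|_{L^2}$. This norm is equivalent to $\|u\|$ because $\tau>0$.

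The proof of Lemma 3.5, together with a parametrix for the mass matrix, shows that $P$ has a symbol in $\mathcal S$ up to a negligible error. Its principal symbol is $\operatorname{diag}(P_\nu)$ with $P_\nu=1+c^2H_\nu$. On $\mathcal E_\nu=\{P_\nu=1\}$, the Hamiltonian curves of $P_\nu$ are reparametrized integral curves of $X_\nu$. By Lemma 3.1(a), $\mathcal E_{\mathbf 1}$ is disjoint from all other $\mathcal E_\nu$.

Choose an open set $U\Subset\Omega_{\rm int}$ containing the convex hull of $\operatorname{supp}(1-c)$. Let $z_0=(x_0,\xi_0)$ lie on a trapped ray in the band $\nu_0$. Since $\ell(\tau)>0$, Lemma 3.2(b) shows that this ray stays in the hull.

Fix $L\ge1$. There are smooth scalar symbols $b_t$, $0\le t\le L$, supported over $U$, with $b_0(z_0)=1$ and
$$\partial_tb_t+\{P_\nu,b_t\}=0\quad\text{near }\mathcal E_\nu,\text{ for every }\nu. \tag{3.14}$$
If $\nu_0=\mathbf 1$, transport a sufficiently narrow bump along the flow of $P_{\mathbf 1}$. If $\nu_0\ne\mathbf 1$, take $b_t$ independent of $t$, equal to $1$ near the part of $\bigcup_{\nu\ne\mathbf 1}\mathcal E_\nu$ over $\overline\Omega$, and equal to $0$ near $\mathcal E_{\mathbf 1}$. Lemma 3.2(a) makes this choice possible.

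Let $v_0$ be the lattice function $\varphi((x-x_0)/\hbar^{1/2})e^{\mathrm ix\cdot\xi_0/\hbar}$ in component $\nu_0$, where $\varphi$ is a bump function. Normalize it so that $|v_0|=1$. The definition of $\operatorname{Op}$ gives $\operatorname{Op}(b)v_0=b(z_0)v_0+\mathcal O(\hbar^{1/2})$ for $b\in\mathcal S$. Hence $v(t)=e^{-\mathrm itP/\hbar}v_0$ satisfies $|(P-1)v(t)|=\mathcal O(\hbar^{1/2})$.

The left side of (3.14) is a smooth multiple of $P_\nu-1$. Consequently,
$$(\partial_t+\mathrm iP/\hbar)\operatorname{Op}(b_t)v(t)=\mathcal O(\hbar^{1/2}).$$
Duhamel's formula gives $v(t)=\operatorname{Op}(b_t)v(t)+\mathcal O(\hbar^{1/2})$ on $[0,L]$, with constants depending on $L$.

Let $\zeta\in C_c^\infty(\Omega_{\rm int})$ equal $1$ near $\overline U$, and set $w(t)=M_\zeta v(t)$. For small $h$, this finite element function is supported in $\Omega_{\rm int}$. By Lemma 3.5, $[P,M_\zeta]=\mathcal O(\hbar)$, and both $(M_\zeta-1)\operatorname{Op}(b_t)$ and $[P,M_\zeta]\operatorname{Op}(b_t)$ are negligible. Therefore
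$$|w|=1+\mathcal O(\hbar^{1/2}),\qquad |(P-1)w|=\mathcal O(\hbar^{1/2}),\qquad |(\hbar\partial_t+\mathrm iP)w|=\mathcal O(\hbar^{3/2}).$$

*Step 3: choice of the wavenumber.* For $E\in\mathbb R$, let
$$u_E=\int_0^Le^{\mathrm itE/\hbar}\sin(\pi t/L)\,w(t)\,dt .$$
For small $h$, integration by parts and Plancherel's theorem give
$$\int|(P-E)u_E|^2dE\le\frac{10\hbar^2}{L^2}\int|u_E|^2dE,\qquad \int|(P-1)u_E|^2dE\le C_L\hbar\int|u_E|^2dE .$$

Divide each inequality by its constant and add them. It follows that, for some $E$ with $u_E\ne0$,
$$|(P-E)u_E|\le5\hbar L^{-1}|u_E|,\qquad |(P-1)u_E|\le(2C_L\hbar)^{1/2}|u_E| .$$
In particular, $E\to1$ as $h\to0$. Set $k=E^{1/2}/\hbar$, so that $kh\to\tau$.

Since $u_E$ vanishes in the PML, $a(u_E,v)=E^{-1}(c^{-2}(P-E)u_E,v)_{L^2}$ for all $v\in V_h$, extended by zero. Thus $\|A_hu_E\|\le C(kL)^{-1}\|u_E\|$ for small $h$, with $C$ independent of $L$. Let $L\to\infty$ sufficiently slowly as $h\to0$, and take $e_h=u_E/\|u_E\|$. ∎

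## 4. Admissible resolutions

We keep the setting of Section 2 throughout this section.

### 4.1. Constant wave speed

**Corollary 4.1.** *Let $c\equiv1$ and $\tau_0<\lambda_1(\pi)^{1/2}$. This allows any $\tau_0<\sqrt{12}$ if $p=1$, and any $\tau_0<\pi$ for every $p$. Then (3.2) holds for large $k$, uniformly for $kh\le\tau_0$, with*
$$\mathcal N=N_1+\dots+N_d-d+1 .$$

*Proof.* Let $\tau\le\tau_0$. Only the band $\mathbf 1$ occurs, and $\xi$ is constant on rays. If $\tau>0$, then $0<\sum_i\lambda_1(\tau\xi_i)<\lambda_1(\pi)$, so $\tau\xi\notin\pi\mathbb Z^d$. By Lemma 3.1(c), rays are straight lines with nonzero velocity. The same is true for $\tau=0$.

Each leg of a chain starts on a hyperplane $x_i=y\pm\delta$, where $x_i=y$ is one of the cuts, and moves strictly towards that cut. The sign of $\dot x_i$ determines which of the two hyperplanes is used. So each cut accounts for at most one leg, and there are $\sum_i(N_i-1)$ cuts. Apply Theorem 3.3, noting that additional iterations cost only powers of $k$. ∎

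### 4.2. Variable wave speed and $Q_1$ elements

For $Q_1$ elements, nontrapping can be checked by a pointwise condition. It is a lattice version of the familiar Morawetz condition.

**Corollary 4.2.** *Let $p=1$, and suppose that for some $x^0\in\mathbb R^d$,*
$$\sum_i\frac{|x_i-x_i^0|\,|\partial_ic|}{c}+\frac{\tau_0^2}{12c^2}<1\quad\text{on }\mathbb R^d .$$
*Then Theorem 3.3 applies with $I=[0,\tau_0]$.*

*Proof.* For $p=1$, direct calculation gives $\lambda_1'(\theta)\sin\theta=\lambda_1(2-\lambda_1/6)$. On rays, $\lambda_1(\tau\xi_i)\le\tau^2c^{-2}$. Therefore
$$\frac d{dt}\sum_i(x_i-x_i^0)\frac{\sin\tau\xi_i}\tau\ge\frac2{c^2}\Big(1-\frac{\tau^2}{12c^2}-\sum_i\frac{|x_i-x_i^0|\,|\partial_ic|}c\Big),$$
where $\sin(\tau\xi_i)/\tau$ means $\xi_i$ if $\tau=0$. The right side has a positive lower bound. The sum on the left would be bounded on a trapped ray, so no ray is trapped. ∎

### 4.3. The threshold for high-order elements

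**Corollary 4.3.** *Let the medium be nontrapping in the usual sense.*

(a) *There is $\tau_0>0$, depending only on $c$, such that Theorem 3.3 applies with $I=[0,\tau_0]$ for every $p$.*

(b) *For each $\tau_0<\pi c_{\min}$ there is $p_0=p_0(c,\tau_0)$ such that Theorem 3.3 applies with $I=[0,\tau_0]$ for every $p\ge p_0$.*

(c) *If $c_{\min}<1$ and $p\ge2$, every $\tau\in[\omega_pc_{\min},\omega_p)$ is trapping. For almost every such $\tau$, Theorem 3.4 applies to all sufficiently fine coverings.*

*For a given covering and partition of unity, one may take $\mathcal N=\mathcal N(0)$ after decreasing $\tau_0$ in (a) or increasing $p_0$ in (b).*

*Proof.* Let $\tau\le\tau_0<\pi c_{\min}$. Only the band $\mathbf 1$ occurs. Modulo the period, rays satisfy $|\xi_i|\le1/c_{\min}$, and hence $|\tau\xi_i|\le\tau_0/c_{\min}<\pi$. On this range, Lemma 3.1(e) gives $H_{\mathbf 1}\to|\xi|^2-c^{-2}$ in $C^1$. This holds as $\tau\to0$ uniformly in $p$, and as $p\to\infty$ uniformly in $\tau$.

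By the Arzelà–Ascoli theorem, discrete rays through $\overline\Omega$ then converge along subsequences to $0$-rays. The argument for Lemma 3.2(c) gives (a), (b) and the last assertion. Part (c) follows from Lemma 3.2(a) and (d). ∎

Suppose that $c_{\min}<1$. Since $\omega_p\to\pi$, parts (b) and (c) show that the smallest trapping resolution tends to $\pi c_{\min}$ as $p\to\infty$. This is two *elements* per shortest wavelength, or about $2p$ points. Hence no fixed number of points per wavelength is safe for all degrees.

For example, the three-dimensional experiments in [18] use $2\pi$ points per shortest wavelength. With $Q_4$ elements, that density means $kh=4c_{\min}$. This resolution is trapping for every medium of Section 2 with $c_{\min}<\pi/4$.

These statements concern $k\to\infty$ with $p$ fixed. The gap $(\lambda_1(\pi),\omega_p^2)$ responsible for the trapping narrows as $p$ grows. It is $(10,12)$ for $p=2$ and about $(9.875,10)$ for $p=3$. We expect that, for large $p$, stagnation becomes visible only at very large $k$, and we have not quantified its onset.

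## 5. Conclusion

For uniform meshes, fixed Cartesian coverings and smooth data, the high-frequency convergence of RAS–PML does not require a pollution-free discretization. When $kh<\omega_p$ and (3.3) holds, the iteration contracts uniformly in a bounded number of steps exactly when the discrete rays escape. For constant wave speed, this covers the $Q_1$ resolutions used in [18], with the iteration count of the continuous method. For high-order elements in a medium with a slow region, the limit is about two elements per shortest wavelength. Our analysis leaves open coverings that shrink with $k$, nonsmooth data, and the range $kh\ge\omega_p$, where several bands can propagate in the background medium.
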